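\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\hbeta}{\widehat{\beta}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{A Short Proof of Adaptivity for Multi-task Non-smooth Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the adaptivity theorem of Lam, Wang, Wu and Zhang for multi-task learning with convex non-smooth losses. One comparison of objective values shows that closely related tasks receive the same estimate, and it also locates that estimate. Monotonicity of subgradients reduces the probabilistic part to Hoeffding's inequality at finitely many points. The argument dispenses with the variability assumption of the original theorem and removes a logarithmic factor from its rate.
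\end{abstract}

\section{INTRODUCTION}

When many small datasets describe similar problems, an estimator should share information among them without being told how similar they are. A chain of shops, for example, may want a demand quantile for each location, although a few locations behave quite unlike the rest. Given empirical losses $f_1,\dots,f_m$ on $\RR^d$, one way to do this is to minimize
\begin{equation}\label{eq:obj}
\Phi(\theta_1,\dots,\theta_m,\beta)=\sum_{j=1}^m\big[f_j(\theta_j)+\lambda\norm{\theta_j-\beta}\big]
\end{equation}
over the task parameters $\theta_j$ and a center $\beta$. The main theorem of \citet{LWWZ22}, titled Adaptivity in their Section 4, justifies this method for convex losses that need not be differentiable. With a single choice of $\lambda$, the estimator attains the pooled rate when the tasks agree and the single-task rate when they do not, up to logarithms. It also tolerates a fraction of outlier tasks.

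The original proof is long on both its deterministic and its probabilistic side. The deterministic side eliminates the $\theta_j$ by infimal convolution, identifies the resulting function locally with the pooled loss, locates its minimizer without the outliers, and then restores the outliers as a perturbation. It rests on eight lemmas. The probabilistic side controls the oscillation of a discontinuous subgradient process. For that it needs a separate variability assumption and an empirical process argument imported from \citet{CLZ22}.

Our contribution is to replace each side by one inequality.
\begin{itemize}
\item Take any minimizer of \eqref{eq:obj}, and project its center onto a small ball around the related tasks' parameters. Now move the center and all the related estimates to that projection. Inequality \eqref{eq:key} shows that this strictly lowers the objective unless nothing has moved. Exact fusion, robustness and the error bound follow together.
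\item To bound the error of an empirical subgradient at a point, step a short distance in the direction of that error, to a point of a fixed net. By monotonicity, the error cannot be much smaller there. This is inequality \eqref{eq:mono}, and it makes any estimate of oscillations unnecessary.
\end{itemize}
Apart from calculus and the definition of a subgradient, we use only Hoeffding's inequality and the volume bound for nets. Both are stated in Appendix \ref{sec:tech}.

\subsection{Related Work}

The estimator was introduced by \citet{DW23}, who analyzed smooth losses through infimal convolution; \citet{LWWZ22} extended that analysis to non-smooth losses. We keep their division of the problem into a crude bound for every task and exact fusion when the tasks are close. Among later works, \citet{Kim26} treats linear and generalized linear models with a matrix-weighted penalty, and \citet{LW26} apply a perturbation lemma of \citet{DW23} to principal component analysis. \citet{TLA26} show that a contamination error of order $\varepsilon\sqrt{d/n}$ is unavoidable in the worst case for estimators of this kind. We know of no other proof of the non-smooth theorem.

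Our tools have classical sources. Confining the minimizer of a convex function by inspecting a sphere is the method of \citet{HP93}. The condition that subgradients be strictly shorter than $\lambda$ parallels strict dual feasibility for the lasso \citep{Wai09}. That convexity turns pointwise convergence into uniform convergence is well known \citep{Roc70,Pol91}. In particular, \citet{Nie92} passed from a finite grid to uniform control of subgradients, and Lemma \ref{lem:conc} should be seen as a finite-sample version of his idea with explicit dependence on the dimension. For losses with additional structure, uniform bounds on subgradients and on their increments are given by \citet{Rua24} and \citet{CFTZ26}, respectively. Such uniform laws can fail for general convex losses \citep{TR25}; our argument relies on the population gradient being Lipschitz.

\subsection{Notation}

We write $[m]=\{1,\dots,m\}$, $\norm{\cdot}$ for the Euclidean norm, and $B(a,s)$ for the closed ball with center $a$ and radius $s>0$. The subgaussian norm of a random vector $X$ is $\norm{X}_{\psi_2}=\sup_{\norm{v}=1}\sup_{p\ge1}p^{-1/2}(\EE|\inner{v}{X}|^p)^{1/p}$. An $h$-net of a set is a subset that comes within distance $h$ of each of its points.

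\section{PROBLEM FORMULATION}

We work in the statistical setting of \citet{LWWZ22}. The observations $\xi_{ji}\sim\mathcal P_j$, for $j\in[m]$ and $i\in[n]$, are independent. The loss $\ell(\theta,\xi)$ is real-valued and convex in $\theta\in\RR^d$, and $l(\theta,\xi)\in\partial_\theta\ell(\theta,\xi)$ is a fixed choice of subgradient, measurable in $\xi$. Put
\[
f_j(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,\xi_{ji}),\qquad
g_j(\theta)=\frac1n\sum_{i=1}^n l(\theta,\xi_{ji}),\qquad
F_j(\theta)=\EE f_j(\theta),
\]
so that $g_j(\theta)\in\partial f_j(\theta)$. For nonempty $T\subseteq[m]$, let $g_T$ and $F_T$ be the averages of $g_j$ and $F_j$ over $j\in T$. The target of task $j$ is a minimizer $\theta_j^*$ of $F_j$, and the estimator is
\begin{equation}\label{eq:prog}
(\htheta_1,\dots,\htheta_m,\hbeta)\in\argmin\Phi .
\end{equation}
Solutions need not be unique. Our conclusions apply to all of them.

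\section{EXAMPLES}

Quantile regression at level $\tau\in(0,1)$ is the model case. Here $\xi=(x,y)$,
\[
\ell(\theta,\xi)=(y-x^\top\theta)\big(\tau-\mathbf 1\{y<x^\top\theta\}\big),\qquad
l(\theta,\xi)=\big(\mathbf 1\{y<x^\top\theta\}-\tau\big)x .
\]
The subgradient jumps as $\theta$ varies, but $\norm{l(\theta,\xi)}_{\psi_2}\le\norm{x}_{\psi_2}$ for each $\theta$. If $x$ is subgaussian and $y$ is integrable with a bounded continuous conditional density $p_j(\cdot\mid x)$, then $\nabla^2F_j(\theta)=\EE[p_j(x^\top\theta\mid x)\,xx^\top]$. The hypotheses below thus concern only the tails of $x$ and the eigenvalues of this matrix. Taking $x\equiv1$ gives the newsvendor problem.

\section{THEORETICAL ANALYSIS}\label{sec:theory}

We first state the guarantees at an arbitrary confidence level and then recover the theorem of \citet{LWWZ22}. The deterministic part of the argument is in Appendices \ref{sec:det} and \ref{sec:proofdet}, and the statistical part is in Appendix \ref{sec:proof}.

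\begin{assumption}[Concentration]\label{as:conc}
For some $\sigma>0$, we have $\norm{l(\theta,\xi_{j1})}_{\psi_2}\le\sigma$ for all $\theta\in\RR^d$ and $j\in[m]$.
\end{assumption}

\begin{assumption}[Regularity]\label{as:reg}
Each $F_j$ is finite and twice differentiable. For some $0<\rho\le L$ and $M>0$, we have $\rho I\preceq\nabla^2F_j\preceq LI$ on $B(\theta_j^*,M)$ for all $j\in[m]$.
\end{assumption}

\begin{remark}[Location of the ball]\label{rem:ball}
\citet{LWWZ22} describe and use their curvature condition around the minimizers, as above. Their displayed assumption instead puts the eigenvalues in $(c_1,1/c_1)$ on one common ball and requires an $H$-Lipschitz Hessian, for some constant $H$. It leaves implicit that the ball contains the $\theta_j^*$. When it does, Assumption \ref{as:reg} holds with $\rho=c_1/2$, $L=2/c_1$ and $M=c_1/(2H)$, so both readings are covered.

Some link between the ball and the minimizers is necessary. Take $m=d=1$ and a smooth data-independent loss $\phi$ that vanishes on $[-1,1]$, where $\phi''$ is compactly supported, takes values in $[0,1]$, and equals $1$ on $[2,3]$. There is a ball with curvature $1$, yet every point of $[-1,1]$ is a minimizer for every $n$.
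\end{remark}

Throughout, $\kappa=L/\rho$ and $K=96\sqrt{\log(2000\kappa)/c_0}$, where $c_0$ is the absolute constant in Hoeffding's inequality (Lemma \ref{lem:hoeff}). The first result requires no relation among the tasks.

\begin{theorem}[Personalization]\label{thm:person}
Let Assumptions \ref{as:conc} and \ref{as:reg} hold, let $t>0$, and suppose that
\begin{equation}\label{eq:lambda}
K\sigma\sqrt{\frac{d+\log m+t}{n}}\le\lambda\le\frac{\rho M}{4}.
\end{equation}
With probability at least $1-e^{-t}$, program \eqref{eq:prog} has a solution, and every solution satisfies
\[
\max_{j\in[m]}\norm{\htheta_j-\theta_j^*}\le 2\lambda/\rho .
\]
\end{theorem}

\begin{assumption}[Task Relatedness]\label{as:rel}
There are $\varepsilon,\delta\ge0$, a set $S\subseteq[m]$ and a point $\theta_0\in\RR^d$ such that $|S^c|\le\varepsilon m$ and $\norm{\theta_j^*-\theta_0}\le\delta$ for all $j\in S$.
\end{assumption}

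\begin{theorem}[Adaptivity]\label{thm:adapt}
In the setting of Theorem \ref{thm:person}, let Assumption \ref{as:rel} hold with $\varepsilon\le1/2$, and put
\begin{equation}\label{eq:r}
r=\frac2\rho\bigg(K\sigma\sqrt{\frac{d+t}{mn}}+L\delta+2\varepsilon\lambda\bigg).
\end{equation}
With probability at least $1-2e^{-t}$, the conclusions of Theorem \ref{thm:person} hold and every solution of \eqref{eq:prog} satisfies
\[
\max_{j\in S}\norm{\htheta_j-\theta_j^*}\le 8\kappa r .
\]
If $4Lr\le\lambda$, then on the same event $\htheta_j=\hbeta$ for all $j\in S$.
\end{theorem}

The choice $t=d$ gives the pooled term $\sigma\sqrt{d/(mn)}$, with no logarithm. The choice $t=d\log n$ gives the original statement.

\begin{corollary}[Adaptivity theorem of \citealp{LWWZ22}]\label{cor:main}
Let Assumptions \ref{as:conc}--\ref{as:rel} hold with $\sigma\le c$ and $\varepsilon\le1/2$. There are positive constants $C_0,C_1,C_2$, depending only on $\rho,L,M,c$, with the following property. If
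\[
C_1\sigma\sqrt{\frac{d\log n+\log m}{n}}<\lambda<C_2\sigma,
\]
then with probability at least $1-2n^{-d}$,
\begin{align*}
\max_{j\in S}\norm{\htheta_j-\theta_j^*}&\le C_0\bigg(\sigma\sqrt{\frac{d\log(mn)}{mn}}+\min\{\lambda,\delta\}+\varepsilon\lambda\bigg),\\
\max_{j\in S^c}\norm{\htheta_j-\theta_j^*}&\le C_0\lambda .
\end{align*}
If also $\varepsilon=0$ and $\delta\sqrt n<\sigma\sqrt{d\log n+\log m}$, then on the same event the solutions of \eqref{eq:prog} are exactly the points $(b,\dots,b)$ with $b\in\argmin\sum_{j=1}^mf_j$.
\end{corollary}

In the notation of the original theorem, the remaining constants are $C_3=1/2$, $C_4=2$ and $C_5=1$. Its assumption on the variability of $l$ and its condition $n^{d(m-1)}m^{m-d}\ge1$ are not needed.

The proof also covers contamination. Suppose the $f_j$ with $j\notin S$ are replaced by arbitrary real-valued functions, possibly non-convex and dependent on all the data. The conclusions for $j\in S$ still hold for every solution, because their proof uses no property of those functions.

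\section{DISCUSSIONS}

Non-smoothness costs little in this problem. The optimization argument evaluates one chosen subgradient per task at a projected point, so it never needs to control a whole subdifferential. The concentration argument uses convexity of the sample loss where one might expect to need continuity of its subgradient. We have not optimized the dependence on $\kappa$. It would be interesting to know whether a similar comparison handles the clustered and low-rank estimators of \citet{DW23}.

\appendix

\section{DETERMINISTIC RESULTS}\label{sec:det}

Here $\lambda>0$, and the $f_j:\RR^d\to\RR$ in \eqref{eq:obj} are arbitrary functions. Whenever a hypothesis mentions $g_j$, it is understood that $f_j$ is convex and $g_j(x)\in\partial f_j(x)$ for all $x$.

\begin{definition}[Outward field]
A map $g:\RR^d\to\RR^d$ is $\gamma$-outward on $B=B(a,s)$ if $\inner{g(a+su)}{u}>\gamma$ for every unit vector $u$.
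\end{definition}

If $z\notin B$ and $x=a+su$ is the point of $B$ nearest to $z$, then $z-x$ is a positive multiple of $u$. A $\gamma$-outward map therefore satisfies
\begin{equation}\label{eq:out}
\inner{g(x)}{z-x}>\gamma\norm{z-x}.
\end{equation}

\begin{theorem}[Personalization]\label{thm:detperson}
If $g_j$ is $\lambda$-outward on a ball $B_j$, then every solution of \eqref{eq:prog} has $\htheta_j\in B_j$. If every $j\in[m]$ has such a ball, then a solution exists.
\end{theorem}

\begin{theorem}[Adaptivity and Robustness]\label{thm:detadapt}
Let $S\subseteq[m]$ be nonempty and let $B$ be a ball. Suppose that
\begin{itemize}
\item[(i)] $\norm{g_j(x)}<\lambda$ for all $x\in B$ and $j\in S$;
\item[(ii)] $g_S$ is $(\lambda|S^c|/|S|)$-outward on $B$.
\end{itemize}
Then every solution of \eqref{eq:prog} has $\htheta_j=\hbeta\in B$ for all $j\in S$.
\end{theorem}

\section{PROOF OF DETERMINISTIC RESULTS}\label{sec:proofdet}

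\subsection{Proof of Theorem \ref{thm:detperson}}

Let $z\notin B_j$, and let $x$ be its nearest point in $B_j$. The subgradient inequality and \eqref{eq:out} give
\[
f_j(z)>f_j(x)+\lambda\norm{z-x}.
\]
Changing $\theta_j$ from $z$ to $x$ adds at most $\lambda\norm{z-x}$ to the penalty, so it strictly lowers $\Phi$. Hence $\htheta_j\in B_j$. The display also shows that $f_j(z)\to\infty$ as $\norm z\to\infty$. When this holds for all $j$, the continuous function $\Phi$ is coercive and attains its minimum. \qed

\subsection{Proof of Theorem \ref{thm:detadapt}}

Take a solution, and let $x$ be the point of $B$ nearest to $\hbeta$. Replace $\hbeta$ and all $\htheta_j$ with $j\in S$ by $x$, leaving the other $\htheta_j$ fixed. Each term of $\Phi$ with $j\notin S$ grows by at most $\lambda\norm{\hbeta-x}$, so optimality gives
\[
\sum_{j\in S}\big[f_j(\htheta_j)-f_j(x)+\lambda\norm{\htheta_j-\hbeta}\big]\le\lambda|S^c|\,\norm{\hbeta-x}.
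\]
For $j\in S$, the subgradient and Cauchy--Schwarz inequalities give
\[
f_j(\htheta_j)-f_j(x)\ge\inner{g_j(x)}{\htheta_j-x}\ge\inner{g_j(x)}{\hbeta-x}-\norm{g_j(x)}\,\norm{\htheta_j-\hbeta}.
\]
Combining the two displays, we obtain
\begin{equation}\label{eq:key}
\sum_{j\in S}\big(\lambda-\norm{g_j(x)}\big)\norm{\htheta_j-\hbeta}
+\Big[\,|S|\inner{g_S(x)}{\hbeta-x}-\lambda|S^c|\,\norm{\hbeta-x}\,\Big]\le0 .
\end{equation}
By (i), the sum is nonnegative, and it vanishes only if $\htheta_j=\hbeta$ for all $j\in S$. The bracket is zero if $\hbeta\in B$, and it is positive otherwise by (ii) and \eqref{eq:out}. So both must vanish, which proves the theorem. \qed

\section{PROOF OF SECTION \ref{sec:theory}}\label{sec:proof}

We have $\nabla F_j(\theta_j^*)=0$. By Assumption \ref{as:reg} and the mean value theorem, all $x,y\in B(\theta_j^*,M)$ satisfy
\begin{equation}\label{eq:pop}
\inner{\nabla F_j(x)-\nabla F_j(y)}{x-y}\ge\rho\norm{x-y}^2,\qquad
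\norm{\nabla F_j(x)-\nabla F_j(y)}\le L\norm{x-y}.
\end{equation}
The same inequalities hold for $F_T$ on $\bigcap_{j\in T}B(\theta_j^*,M)$. The only probabilistic input is Lemma \ref{lem:conc}, which is proved at the end of this section.

\subsection{Proof of Theorem \ref{thm:person}}

Put $R=2\lambda/\rho$, so that $2R\le M$. By \eqref{eq:lambda}, Lemma \ref{lem:conc} applies to $T=\{j\}$ and the ball $B(\theta_j^*,R)$, with $t+\log m$ in place of $t$. A union bound shows that, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:event}
\norm{g_j(x)-\nabla F_j(x)}\le\lambda/2\qquad\text{for all }j\in[m]\text{ and }x\in B(\theta_j^*,R).
\end{equation}
On this event, \eqref{eq:pop} gives $\inner{g_j(\theta_j^*+Ru)}{u}\ge\rho R-\lambda/2>\lambda$ for every unit vector $u$. Apply Theorem \ref{thm:detperson}. \qed

\subsection{Proof of Theorem \ref{thm:adapt}}

Work on the event \eqref{eq:event}. If $4Lr>\lambda$, then $2\lambda/\rho<8\kappa r$, and Theorem \ref{thm:person} already gives the claim.

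Assume now that $4Lr\le\lambda$. By \eqref{eq:r} we have $\delta\le r/2$, so $2r+\delta\le R$ and $B(\theta_0,2r)\subseteq B(\theta_j^*,R)$ for $j\in S$. We check the two conditions of Theorem \ref{thm:detadapt} for $B=B(\theta_0,r)$.

(i) For $x\in B$ and $j\in S$, \eqref{eq:pop} and \eqref{eq:event} give
\[
\norm{g_j(x)}\le L(r+\delta)+\lambda/2\le7\lambda/8 .
\]

(ii) Since $|S|\ge m/2$, \eqref{eq:r} gives $\rho r\ge K\sigma\sqrt{(d+t)/(n|S|)}$. By Lemma \ref{lem:conc}, outside a further event of probability at most $e^{-t}$ we have $\norm{g_S-\nabla F_S}\le\rho r/4$ on $B$. Also $\norm{\nabla F_S(\theta_0)}\le L\delta$. Hence \eqref{eq:pop} and \eqref{eq:r} give, for every unit vector $u$,
\[
\inner{g_S(\theta_0+ru)}{u}\ge\rho r-L\delta-\frac{\rho r}{4}>2\varepsilon\lambda\ge\frac{\lambda|S^c|}{|S|}.
\]

It follows that $\htheta_j=\hbeta\in B$ for all $j\in S$, and so $\norm{\htheta_j-\theta_j^*}\le r+\delta\le8\kappa r$. \qed

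\subsection{Proof of Corollary \ref{cor:main}}

The claim is vacuous for $n=1$. For $n\ge2$ take $t=d\log n$, so that $d+t\le4d\log n$. With $C_1=8\kappa(2K+L)$ and $C_2=\rho M/(4c)$, condition \eqref{eq:lambda} holds. Theorem \ref{thm:adapt} bounds the errors on $S^c$ by $2\lambda/\rho$ and those on $S$ by
\[
\min\Big\{\frac{2\lambda}{\rho},\,8\kappa r\Big\}
\le C_0\min\bigg\{\lambda,\ \sigma\sqrt{\frac{d\log n}{mn}}+\delta+\varepsilon\lambda\bigg\},
\qquad C_0=\frac{16\kappa}{\rho}\max\{2K,L,2\}.
\]
Both error bounds follow, since $\min\{\lambda,A+\delta\}\le A+\min\{\lambda,\delta\}$ for $A\ge0$.

Finally, let $\alpha=\sigma\sqrt{(d\log n+\log m)/n}$. If $\varepsilon=0$ and $\delta<\alpha$, then $4Lr\le8\kappa(2K+L)\alpha<\lambda$. Thus solutions exist and all have the form $(b,\dots,b)$. At such points $\Phi$ equals $\sum_jf_j(b)$, which gives the last assertion. \qed

\subsection{Supporting Lemma for Section \ref{sec:theory}}

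\begin{lemma}[Uniform Concentration]\label{lem:conc}
Let Assumptions \ref{as:conc} and \ref{as:reg} hold. Fix $t>0$, a nonempty set $T\subseteq[m]$ and a ball $B(a,s)$ such that
\[
B(a,2s)\subseteq\bigcap_{j\in T}B(\theta_j^*,M)
\qquad\text{and}\qquad
\rho s\ge K\sigma\sqrt{\frac{d+t}{n|T|}} .
\]
With probability at least $1-e^{-t}$, we have $\norm{g_T(x)-\nabla F_T(x)}\le\rho s/4$ for all $x\in B(a,s)$.
\end{lemma}

\begin{proof}
Write $g=g_T$ and $G=\nabla F_T$. Taking expectations in the subgradient inequality shows that $\EE g(y)$ is a subgradient of $F_T$ at $y$, so $\EE g(y)=G(y)$. Adding the subgradient inequalities at two points shows that $g$ is monotone: $\inner{g(y)-g(x)}{y-x}\ge0$.

Put $h=s/(48\kappa)$. By Lemma \ref{lem:net}, there are an $h$-net $\mathcal N$ of $B(a,2s)$ and a $\frac12$-net $\mathcal V$ of the unit sphere with
\[
2|\mathcal N||\mathcal V|\le2(1+192\kappa)^d\,5^d\le(2000\kappa)^d .
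\]
Apply Lemma \ref{lem:hoeff} to $\inner{v}{g(y)-G(y)}$ at the level $Lh/2=\rho s/96$, for each $y\in\mathcal N$ and $v\in\mathcal V$. Since $\norm z\le2\max_{v\in\mathcal V}\inner vz$ for every $z$, we get
\begin{equation}\label{eq:net}
\norm{g(y)-G(y)}\le Lh\qquad\text{for all }y\in\mathcal N,
\end{equation}
except with probability at most
\[
(2000\kappa)^d\exp\Big(-\frac{c_0\,n|T|\rho^2s^2}{96^2\sigma^2}\Big)\le(2000\kappa)^{d-(d+t)}\le e^{-t}.
\]

Suppose \eqref{eq:net} holds. Let $x\in B(a,s)$ and $w=g(x)-G(x)$; we may assume $w\ne0$. The point $x+2hw/\norm w$ lies in $B(a,2s)$, so some $y\in\mathcal N$ is within distance $h$ of it. Then $\norm{y-x}\le3h$ and $\inner{w}{y-x}\ge h\norm w$. By monotonicity, \eqref{eq:net} and \eqref{eq:pop},
\begin{equation}\label{eq:mono}
h\norm w\le\inner{g(x)-G(x)}{y-x}\le\inner{g(y)-G(x)}{y-x}\le(Lh+3Lh)\cdot3h .
\end{equation}
Therefore $\norm w\le12Lh=\rho s/4$.
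\end{proof}

\section{TECHNICAL LEMMAS}\label{sec:tech}

These two textbook facts can be found in \citet[Sections 2.6 and 4.2]{Ver18}.

\begin{lemma}[Hoeffding's inequality]\label{lem:hoeff}
There is an absolute constant $c_0>0$ such that, for independent real random variables $X_1,\dots,X_N$ with $\norm{X_i}_{\psi_2}\le\sigma$ and any $\eta>0$,
\[
\mathbb P\bigg(\Big|\frac1N\sum_{i=1}^N(X_i-\EE X_i)\Big|>\eta\bigg)\le2\exp(-c_0N\eta^2/\sigma^2).
\]
\end{lemma}

\begin{lemma}[Volume bound]\label{lem:net}
For any $h>0$, a ball or sphere of radius $s$ in $\RR^d$ has an $h$-net with at most $(1+2s/h)^d$ points.
\end{lemma}

\end{document}
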